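# A Simpler Rounding Algorithm for the Hypergraph Matching Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted hypergraph matching problem asks for pairwise disjoint hyperedges of largest total weight. Chan and Lau proved that, for every $k\ge 2$, its standard linear programming relaxation can be rounded in polynomial time with a loss of $k-1$ in $k$-partite $k$-uniform hypergraphs, and of $k-1+1/k$ in all $k$-uniform hypergraphs. We give a simpler proof of both bounds.

- In the $k$-partite case, we solve the linear program once and keep only the support of an optimal extreme point. We then repeatedly delete a vertex of smallest degree, spreading the weight of each of its hyperedges evenly over the other $k-1$ vertices of that hyperedge. The analysis is one short induction. It needs no estimates of fractional values and no ordering of the hyperedges.
- In the general $k$-uniform case, the same algorithm works if a small amount of weight is also left on the deleted vertex.

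## 1 Introduction

A matching in a hypergraph $H=(V,E)$ is a set of pairwise disjoint hyperedges. We consider $k$-uniform hypergraphs, whose hyperedges all have size $k$. Such a hypergraph is $k$-partite if $V$ splits into classes $V_1,\dots,V_k$ so that every hyperedge has one vertex in each class. Finding a heaviest matching is called weighted $k$-set packing in the first setting and weighted $k$-dimensional matching in the second.

Füredi, Kahn and Seymour [FKS93] bounded the integrality gap of the standard relaxation of these problems. Chan and Lau [CL12] attained the same bounds in polynomial time, which gave a 2-approximation algorithm for weighted 3-dimensional matching. This is the first main result of their paper (Theorem 1.1 and Section 2 there), and it is the result we reprove. Their theorems on stronger relaxations are not treated here.

**1.1 Our Results.** For a vector $z$ and a set $A$ of its coordinates, write $z(A)=\sum_{a\in A}z_a$. Let $\delta(v)$ be the set of hyperedges containing $v$. Given weights $w\in\mathbb{Q}_{\ge0}^E$, the relaxation is

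$$
\text{(LP)}\qquad
\begin{array}{lll}
\text{maximize} & \sum_{e\in E}w_ex_e\\
\text{subject to} & x(\delta(v))\le 1 & \forall\, v\in V\\
& x_e\ge 0 & \forall\, e\in E.
\end{array}
$$

Its optimal value $\mathrm{OPT}_{\mathrm{LP}}$ is at least the weight of every matching. In both theorems below, $k\ge2$ may be part of the input.

**Theorem 1.1.** ([CL12]) *In a $k$-partite $k$-uniform hypergraph, a matching $M$ with $(k-1)\,w(M)\ge \mathrm{OPT}_{\mathrm{LP}}$ can be found in deterministic polynomial time. In particular, weighted $k$-dimensional matching can be approximated within a factor of $k-1$.*

**Theorem 1.2.** ([CL12]) *In a $k$-uniform hypergraph, a matching $M$ with $(k-1+\frac1k)\,w(M)\ge \mathrm{OPT}_{\mathrm{LP}}$ can be found in deterministic polynomial time.*

Both factors equal the integrality gap whenever a projective plane of order $k-1$ exists (Section 3.2). The proofs of the two theorems use one outside fact: an optimal extreme point of a rational linear program over a non-empty polytope can be computed in polynomial time [GLS88].

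**1.2 Techniques.** Like the earlier proofs, ours starts with a dimension count. In the $k$-partite case, this count shows that the support of an extreme point $x$ has a vertex $v$ of degree at most $k-1$.

The proofs of Theorem 1.1 in [CL12, PP14] then take three more steps:

1. They compare the fractional values at $v$ to find a hyperedge whose closed neighborhood has fractional value at most $k-1$.
2. They repeat this to order all the hyperedges.
3. They round along this ordering, by the fractional local ratio method or by building a convex combination of matchings.

We replace these steps by a single induction that removes $v$ and all its hyperedges at once. Each hyperedge $e$ through $v$ leaves a deposit of $w_e/(k-1)$ on each of its other vertices. We lower the weight of every remaining hyperedge by the deposits on its vertices, and recurse. The fractional solution loses at most the total weight of the removed hyperedges, so it suffices to win back a $1/(k-1)$ fraction of that weight.

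If the recursive matching blocks $e$, it collects one of the deposits of $e$, which is exactly the required fraction. At most $k-1$ hyperedges through $v$ are not blocked, so adding the heaviest one pays for all of them.

**1.3 Related Work.** The dimension count is not new. It goes back to Füredi [Fur81] and is used in [FKS93, CL12]. Our Lemma 2.1 is essentially Lemma 1 of Parekh and Pritchard [PP14], and we include its proof. As we recall it, Füredi's non-algorithmic proof for unit weights also builds a fractional cover from the hyperedges through a vertex of small degree. It is the closest ancestor of our argument.

Subtracting weights, recursing and extending the solution is the standard local ratio or primal-dual scheme [BBFR04]. Chan and Lau use its fractional version from [BHN+06]. Keeping the subtracted weight on vertices is familiar from streaming algorithms for matching [PS17, RFP+25], whose ratio is about $k$. For $k=2$ our procedure is the usual elimination of leaves in a forest. Our contribution is the choice of deposits, which handles all the weighted hyperedges at a vertex in one step, without reference to $x$.

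There are other short arguments in this area. Anegg, Angelidakis and Zenklusen [AAZ21] sample a matching that contains each $e$ with probability at least $x_e/(k-(k-1)x_e)$. Bansal and Harris [BH20] and Cong and Zhao [CZ26] recover Theorem 1.2 within more general results, using local ratio algorithms that solve a new linear program in each round. These results do not include the factor $k-1$ of Theorem 1.1.

Better ratios are known when the comparison is with the best matching and not with (LP). For fixed $k$, examples are $(k+1)/2+\epsilon$ by Berman [Ber00] and $(1/4+o(1))k$ by Hajiaghayi and Mittal [HM26].

## 2 Rounding in $k$-Partite Hypergraphs

Call a set $F$ of hyperedges *$d$-degenerate* if, for every non-empty $F'\subseteq F$, some vertex lies in at least one and at most $d$ hyperedges of $F'$. We write $\chi_A\in\mathbb{R}^V$ for the characteristic vector of $A\subseteq V$.

**Lemma 2.1.** *The support $F=\{e:x_e>0\}$ of an extreme point $x$ of (LP) is $k$-degenerate. If $H$ is $k$-partite, then $F$ is $(k-1)$-degenerate.*

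*Proof.* The vectors $\chi_e$, $e\in F$, are linearly independent: if $\sum_{e\in F}\lambda_e\chi_e=0$ with $\lambda\ne0$, then both $x\pm\epsilon\lambda$ are feasible for small $\epsilon>0$. Hence a non-empty $F'\subseteq F$ with union $W$ satisfies $|F'|\le|W|$. In the $k$-partite case, its vectors lie in the hyperplane $z(W\cap V_1)=z(W\cap V_2)$ of $\mathbb{R}^W$, so $|F'|<|W|$. The average degree $k|F'|/|W|$ is therefore at most $k$, and less than $k$ in the $k$-partite case. $\square$

The algorithm computes an optimal extreme point of (LP) and runs the procedure in Figure 1 on its support.

> **Eliminate**$(F,w)$
>
> 1. Discard each $e\in F$ with $w_e\le0$. If nothing is left, return $\emptyset$.
> 2. Take a vertex $v$ of smallest positive degree in $F$, and let $S=F\cap\delta(v)$.
> 3. Define the deposits $\displaystyle y=\sum_{e\in S}\frac{w_e}{k-1}\,\chi_{e-v}$.
> 4. Let $w'_e=w_e-y(e)$ for $e\in F$, and let $M'=\textbf{Eliminate}(F\setminus S,\,w')$.
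> 5. If some hyperedge of $S$ is disjoint from all hyperedges of $M'$, return $M'$ together with the one of largest weight $w_e$. Otherwise return $M'$.

*Figure 1: The elimination procedure. Here $y(e)=\sum_{u\in e}y_u$.*

**Theorem 2.2.** *Let $F\subseteq E$ be $(k-1)$-degenerate, with arbitrary real weights $w$. Then* Eliminate$(F,w)$ *returns a matching $M\subseteq F$ such that $(k-1)\,w(M)\ge\sum_{e\in F}w_ex_e$ for every feasible solution $x$ of (LP).*

*Proof.* The output is a matching by Step 5. We prove the inequality by induction on $|F|$. Step 1 does not decrease its right side, so we may assume that all weights are positive. The case $F=\emptyset$ is trivial.

The deposits are non-negative and total $y(V)=w(S)$. Every hyperedge of $S$ contains its own deposits, so

$$
y(e)\ge w_e\qquad\text{for all } e\in S. \tag{2.1}
$$

Let $U$ be the set of vertices covered by $M'$, and note that $v\notin U$. Let $a$ be the weight added in Step 5, with $a=0$ if nothing is added. Each $e\in S$ that meets $U$ contributes at least $w_e/(k-1)$ to $y(U)$. There are at most $k-1$ other hyperedges in $S$, each of weight at most $a$. Thus

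$$
y(V)\le(k-1)\,\bigl(y(U)+a\bigr). \tag{2.2}
$$

By (2.1), $w'$ is non-positive on $S$. The feasibility of $x$, the induction hypothesis and (2.2) now give

$$
\begin{aligned}
\sum_{e\in F}w_ex_e
&=\sum_{e\in F}w'_ex_e+\sum_{u\in V}y_u\,x(F\cap\delta(u))\\
&\le\sum_{e\in F\setminus S}w'_ex_e+y(V)\\
&\le(k-1)\,\bigl(w'(M')+y(U)+a\bigr)\\
&=(k-1)\,w(M).
\end{aligned}
$$

The last line uses $w'(M')+y(U)=w(M')$, which holds because the hyperedges of $M'$ partition $U$. $\square$

*Proof of Theorem 1.1.* By Lemma 2.1, Theorem 2.2 applies to an optimal extreme point $x$ and its support. It yields $(k-1)\,w(M)\ge\mathrm{OPT}_{\mathrm{LP}}$.

Each recursive call removes all hyperedges at some vertex, so there are at most $|V|$ such calls. Scale the input weights to be integers. At depth $i$, the weights that survive Step 1 are positive multiples of $(k-1)^{-i}$ and do not exceed the largest input weight. All numbers therefore have polynomial length, and the running time is polynomial. $\square$

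## 3 Integrality Gaps in $k$-Uniform Hypergraphs

**3.1 Vertices of Degree $k$.** Without the partition, Lemma 2.1 also allows $|S|=k$. In that case only, we replace Step 3 by a rule that leaves a common deposit $t$ on $v$ and spreads the rest of each weight as before:

$$
t=\frac1k\min_{e\in S}w_e,\qquad z_e=\frac{w_e-t}{k-1},\qquad y=t\,\chi_{\{v\}}+\sum_{e\in S}z_e\,\chi_{e-v}.
$$

*Proof of Theorem 1.2.* Put $\rho=k-1+\frac1k$. The induction in Theorem 2.2 uses the deposits only through $y\ge0$, (2.1) and (2.2). It is enough to verify these three properties, with $\rho$ replacing $k-1$ in (2.2). For $|S|\le k-1$ we have already done so, since $\rho>k-1$.

Let $|S|=k$. Since $w_e\ge kt$, we have $z_e\ge t>0$ for all $e\in S$, and so $y\ge0$. Also $y(e)\ge t+(k-1)z_e=w_e$ for $e\in S$, which is (2.1). From $t\le z(S)/k$ we get

$$
y(V)=t+(k-1)\,z(S)\le\rho\,z(S).
$$

It remains to show that $z(S)\le y(U)+a$. Let $R$ be the set of hyperedges of $S$ that miss $U$. As $v\notin U$, we have $z(S\setminus R)\le y(U)$. If $|R|\le k-1$, then $z(R)\le w(R)/(k-1)\le a$. If $R=S$, then

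$$
z(R)=\frac{w(S)-\min_{e\in S}w_e}{k-1}
$$

is the average of the $k-1$ largest weights in $S$, so again $z(R)\le a$.

The running time is bounded as before, with weights at depth $i$ now being multiples of $(k(k-1))^{-i}$. $\square$

**3.2 Tight Examples.** For completeness we recall the classical examples [Fur81], which have unit weights. Suppose that a projective plane of order $k-1$ exists, as it does when $k-1$ is a prime power. For $k=2$, use a triangle.

The plane has $k^2-k+1$ pairwise intersecting lines of size $k$, and each point lies on $k$ of them. A matching has at most one line, while $x_e=1/k$ is feasible with value $k-1+1/k$.

Now delete one point and the $k$ lines through it. Those lines partition the other points into $k$ classes, which makes the remaining $(k-1)^2$ lines a $k$-partite hypergraph. These lines still intersect pairwise, and each remaining point lies on $k-1$ of them. So $x_e=1/(k-1)$ is feasible with value $k-1$. For these values of $k$, neither theorem can be improved relative to (LP).

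## Concluding Remarks

In this proof, linear programming serves only to find a degenerate set of hyperedges with the same fractional optimum. If the input is already $(k-1)$-degenerate, Theorem 2.2 gives the factor $k-1$ without solving a linear program, whether or not the hypergraph is $k$-partite. We do not know whether other deposit rules could help with the non-uniform conjecture of [FKS93], or with the conjectured gap of $k-1$ for weighted $k$-matroid intersection (see [CZ26]).
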